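# Intrinsic Dimensionality and the Compromisability of Whole Neighbourhoods: a $D\ln D$ Threshold for Regular Data with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high intrinsic dimension, a small displacement of a query changes the rank of a chosen data point. A classifier consults $k$ neighbours, and might be protected by a large $k$. We determine how large $k$ must be. The data are sampled independently from a distribution that is regular of dimension $D$ near the query: balls around the query grow with exponent comparable to $D$, and nearby balls obey a $D$-dimensional upper bound on their mass. Each label has probability at least a constant $\eta$ throughout that region. We prove that, with high probability as $D\to\infty$, any prescribed list of labels can be imposed on the $k$ nearest neighbours by a perturbation that vanishes relative to the neighbourhood radius, provided $k\ln(1/\eta)\le\beta D\ln D$ for a fixed $\beta<1/4$. No density, manifold or bound on the representational dimension is assumed. The constant $1/4$ is optimal for this class of distributions. For votes under uniform label noise in representational dimension $D^\gamma$, the optimal constant over the class is $\max(1/4,\,1-\gamma/2)$.

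**Keywords:** Adversarial learning, $k$-nearest neighbours, Intrinsic dimensionality, Spread lemma

## 1 Introduction

Many systems answer a query by retrieving its $k$ nearest neighbours and combining their labels. An adversary who moves the query can change what is retrieved. Amsaleg et al. [2,3] and Barbe [1] related the cost of such an attack to the local intrinsic dimensionality (LID). Measured relative to the neighbour distance, the movement needed to change the rank of one point tends to zero as the LID grows.

Changing one rank does not defeat a vote among many neighbours. Barbe [1, Sections 3.3 and 4.2] asked how many points a single perturbation can escape. On the basis of experiments, that report suggested that the answer is governed by the representational dimension rather than the LID. We study a more demanding form of the question: how many neighbours can a small perturbation *control*, in the sense of dictating all their labels?

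We assume that the distribution is regular of dimension $D$ around the query (Definition 2), and that every label used by the adversary has probability at least a constant $\eta$ there. The perturbed query may leave the support of the data. We obtain the following results.

- Any prescribed ordered list of $k\le D$ labels can be obtained with relative perturbation $O(\sqrt k\,\ln^4(3k)/D)$.
- The attack continues well beyond $k=D$. The perturbation still vanishes when $k\ln(1/\eta)\le\beta D\ln D$ with $\beta<1/4$, in every representational dimension. This defeats every rule that follows a unanimous neighbourhood.
- For votes under uniform label noise, with $k$ of order $D\ln D$, we find the exact worst-case threshold and the exact exponent of the perturbation below it. The representational dimension changes the threshold by a factor of at most two. The most robust regular data need half as many neighbours as uniform data.

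The proof adds Gaussian noise of relative size $\theta/D$ to every coordinate of the query. This noise may be very long, but it produces roughly $\theta^D$ almost disjoint neighbourhoods. By convexity, each of them is also the neighbourhood of a point at relative distance about $\theta^2\sqrt k/D$. For $k$ near $D$ this distance is small up to $\theta=D^{1/4}$, which explains the constant. The spread lemma then supplies a neighbourhood with exactly the desired labels.

Section 2 gives the model and the earlier results. Section 3 states the lemmas and the main theorems. Section 4 constructs the most robust data, and Section 5 concludes. The lemmas are proved in Appendix A.

## 2 Background

### 2.1 The adversarial effect on a neighbourhood

The database consists of $n$ independent, identically distributed labelled points. Their positions follow a Borel probability measure $\mu$ on Euclidean $\mathbb R^d$. Fix a reference point $x$, and write $F_z(s)=\mu(B(z,s))$ for the mass of a closed ball. Let $r>0$ satisfy $F_x(r)=k/n$, so that $B(x,r)$ contains $k$ points in expectation.

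Let $\mathcal L$ be a finite set of labels. We assume that there are numbers $\eta_a\ge\eta>0$ with
$$\Pr(\text{label}=a\mid\text{position}=z)\ge\eta_a\qquad(a\in\mathcal L,\ z\in B(x,4r)).\tag{1}$$

**Definition 1.** A *target* is a nonempty set $A\subseteq\mathcal L^k$. Its *weight* is
$$p(A)=\sum_{(a_1,\dots,a_k)\in A}\eta_{a_1}\cdots\eta_{a_k}.$$
A point $y$ *achieves* $A$ if its $k+1$ smallest distances to the database are distinct, and the labels of its $k$ nearest neighbours, in order of distance, form a list in $A$. The *cost* of $A$ is
$$\delta^*(A)=\inf\{\|y-x\|/r:\ y\text{ achieves }A\}.$$

A target can be a single list, or the set of all lists on which a decision rule gives a chosen answer.

### 2.2 Local intrinsic dimensionality

Where $F_z$ is positive and differentiable, the LID at distance $s$ is $\mathrm{ID}_{F_z}(s)=sF_z'(s)/F_z(s)$ [5]. The results of [1,2] assume that the LID varies continuously near $x$. We use a quantitative condition at the scale $r$ instead.

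**Definition 2.** Let $D,\Lambda\ge1$. The data are *$(D,\Lambda)$-regular* at $(x,r)$ if the following hold.

- **(R1)** For $0<s\le1$, we have $F_x(sr)\le s^{D/\Lambda}F_x(r)$. For $1\le s\le4$, we have $s^{D/\Lambda}F_x(r)\le F_x(sr)\le s^{\Lambda D}F_x(r)$.
- **(R2)** For all $w\in\mathbb R^d$ and $s>0$, we have $\mu\big(B(w,sr)\cap B(x,4r)\big)\le(\Lambda s)^DF_x(r)$.

*Remark 1.* Bounds on the LID suffice. Suppose that $D\le\mathrm{ID}_{F_x}\le LD$ on $(0,5r]$, and that $\mathrm{ID}_{F_z}\ge D$ on $(0,r]$ for every support point $z\in B(x,4r)$. Then the data are regular with $\Lambda=2\cdot5^L$. Indeed, (R1) follows by integration, and so does (R2) for $s\ge1/2$. For $s<1/2$, take a support point $z$ in the intersection, if there is one, and use
$$F_z(2sr)\le(2s)^DF_z(r)\le(2s)^DF_x(5r).$$

*Remark 2.* Condition (R1) forces $n\ge4^{D/\Lambda}k$, so the database is large, as in [1,2]. Condition (R2) forces $d\ge D$, by covering $B(x,4r)$ with small balls. It cannot be dropped. If $\mu$ lies on a half-line starting at $x$ and $F_x(s)=s^D$, then no perturbation shorter than the nearest-neighbour distance changes any rank.

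### 2.3 Previous results

The closest works are [1,2,3], which give asymptotic bounds for changing the expected rank of a point. For example, [1] gives the relative perturbation $1-k^{-1/\mathrm{ID}}$ for turning the $k$-th neighbour into the first, and also treats escape from a fixed number of points. Furon [4] found the exact distribution of the cost of one rank change. These results do not control a growing number of neighbours.

Wang, Jha and Chaudhuri [6] studied the *absolute* robustness radius of the $k$-NN classifier. Under label noise it tends to zero for fixed $k$, whereas $k$ of order $\sqrt{dn\log n}$ gives robustness. Since $r$ itself tends to zero when $k/n\to0$, these results do not locate the threshold for the relative cost. Yang et al. [7] compute attacks from the convex cells of the order-$k$ Voronoi diagram. We use the same convexity.

We need three published tools. Let $G$ be a standard Gaussian vector and $\Phi$ the normal distribution function.

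**Sudakov's inequality** [8]. There is an absolute $c_S\in(0,1)$ such that $M$ points at mutual distances at least $\rho$ satisfy $\mathbb E\max_z\langle G,z\rangle\ge c_S\rho\sqrt{\ln M}$.

**Gaussian isoperimetry and concentration** [8,9]. The $v$-neighbourhood of a closed set of Gaussian measure $\Phi(u)$ has measure at least $\Phi(u+v)$. An $L$-Lipschitz function of $G$ deviates from its mean by $v$ in a given direction with probability at most $e^{-v^2/(2L^2)}$.

**The spread lemma** ([10,11]; see [12, Theorem 1.2]). Let $U$ be a random subset of a finite set, with $|U|\le k$ and $\Pr(U_0\subseteq U)\le q^{|U_0|}$ for every $U_0$. Select each element independently with probability at least $C_Sq\ln(3k)$, where $C_S$ is an absolute constant. Then the selected set contains a possible value of $U$ with probability at least $0.9$.

The proof of Lemma 3 also uses McDiarmid's one-site replacement argument [13], and the planting argument in the form given in [12]. The use of different spread estimates at different sizes appears in [14].

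## 3 Theoretical results

### 3.1 Preliminary lemmas

Fix $\varepsilon\in(0,1)$, $\Lambda\ge1$ and $\eta>0$. All constants in this subsection depend only on these three numbers. We assume (1) and $(D,\Lambda)$-regularity, normalize $x=0$ and $r=1$, and suppose that $D\ge6/\varepsilon$ and $k\le D^2$. We use the following notation.

- $P$ is the set of data points in $B(0,4)$. They are almost surely distinct, by (R2).
- $h(z)=D(\|z\|^2-1)/2$ is the *height* of $z$, and $h^+=\max(h,0)$.
- $J=\lceil D/(1+\varepsilon)\rceil$, so that $D/2\le J\le D-\varepsilon D/3$.
- $\theta$ is a number with $C_0\ln(3k)\le\theta\le\sqrt D$, where $C_0$ is a sufficiently large constant.

The first lemma describes a typical sample.

**Lemma 1.** *There is a constant $\rho\in(0,1)$ with the following property. Put $c_1=c_S^2\rho^2/(36\Lambda)$, $u_0=c_1\theta^2$ and $M=\lceil e^{u_0/(4\Lambda)}\rceil$. With probability at least $1-\varepsilon/2$:*

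- **(S1)** *for $1\le j\le J$ and all distinct $z_0,\dots,z_j\in P$, the vectors $z_i-z_0$ span a parallelepiped of $j$-dimensional volume at least $\rho^j$;*
- **(S2)** *$h(z)\ge-\theta$ for every $z\in P$;*
- **(S3)** *$\sum_{z\in P}e^{-2\Lambda h^+(z)}\le e^\theta$;*
- **(S4)** *at least $kM$ points of $P$ have height at most $u_0$.*

The second lemma is the main geometric step. It says that the neighbourhoods available near $x$ are spread, up to size $J$.

**Lemma 2.** *Suppose that (S1)–(S4) hold. For a constant $C_2$, there is a probability measure $\nu$ on ordered lists $S$ of $k$ distinct points of $P$ such that:*

1. *every list in the support of $\nu$ consists of the $k$ nearest points of $P$, in order and without ties, to some $y$ with $\|y\|\le C_2\frac\theta D\sqrt{\min(d,k\theta^2)}$;*
2. *$\nu(T\subseteq S)\le q^{|T|}$ for all $T\subseteq P$ with $|T|\le J$, where $q=C_2\ln(3k)/\theta$.*

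The third lemma turns this property into exact control of the labels, even when $k$ is larger than $J$.

**Lemma 3.** *Condition on the positions. Let $\nu$ be a probability measure on ordered lists of $k$ distinct points of $P$, with $\nu(T\subseteq S)\le q^{|T|}$ whenever $|T|\le J$. Let $A$ be a target of weight $p$. There is a constant $c_4>0$ such that, if*
$$q\le\frac{c_4\,p^{1/J}}{(1+k/J)\ln(3k)},\tag{2}$$
*then with probability at least $1-\varepsilon/2$ some list in the support of $\nu$ has its label list in $A$.*

### 3.2 Main theorems

**Theorem 1.** *For every $\varepsilon\in(0,1)$, $\Lambda\ge1$ and $\eta>0$ there is a constant $C$ with the following property. Let the data be $(D,\Lambda)$-regular at $(x,r)$, and let the labels satisfy (1). For a fixed target $A$, put*
$$t=\Big(1+\frac kD\Big)\ln^2(3k)\;p(A)^{-(1+\varepsilon)/D},\qquad\delta=C\,\frac tD\sqrt{\min(d,\,kt^2)}.$$
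*If $\delta\le1$, then $\delta^*(A)\le\delta$ with probability at least $1-\varepsilon$.*

*Proof.* Put $C_1=\max(1,C_0,2C_2/c_4)$, $\theta=C_1t$ and $C=\max(6/\varepsilon,\,C_1^2,\,C_2C_1^2)$.

Since $t\ge1$ and $d\ge D$, the assumption $\delta\le1$ gives $t^2\le D/C$, whichever term attains the minimum. Hence $D\ge6/\varepsilon$, $k\le tD\le D^2$ and $C_0\ln(3k)\le\theta\le\sqrt D$. So Lemmas 1 and 2 apply. The number $q$ of Lemma 2 satisfies (2), because $1/J\le(1+\varepsilon)/D$ and $1+k/J\le2(1+k/D)$.

By Lemma 3, with probability at least $1-\varepsilon$ there is a point $y$ with $\|y\|\le\delta\le1$ whose $k$ nearest points in $P$ have their label list in $A$. By (S4), at least $k+1$ points lie in $B(0,\sqrt3)$, at distance less than $3$ from $y$. Every data point outside $P$ is at distance more than $3$ from $y$. Thus $y$ achieves $A$. ∎

Every target has weight at least $\eta^k$. For $k\le D$ and large $D$, Theorem 1 therefore gives $\delta^*(A)=O(\sqrt k\,\ln^4(3k)/D)$ with probability at least $1-\varepsilon$. For larger $k$ it gives the following.

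**Corollary 1.** *Fix $\Lambda$, $\eta\in(0,1)$, $\beta\in(0,1/4)$ and $\alpha>2\beta-1/2$. Let $D\to\infty$, with $(D,\Lambda)$-regular data satisfying (1), and let $k\ln(1/\eta)\le\beta D\ln D$. Then any prescribed list in $\mathcal L^k$ has cost at most $D^\alpha$ with probability tending to $1$, whatever the value of $d$.*

*Proof.* Here $k=O(D\ln D)$ and $t\le D^{(1+\varepsilon)\beta+o(1)}$. Hence $\delta\le Ct^2\sqrt k/D\le D^{2(1+\varepsilon)\beta-1/2+o(1)}$. The constant $\varepsilon$ may be taken arbitrarily small. ∎

*Remark 3.* The prescribed list may be constant. The attack then defeats every rule that outputs a class whenever all $k$ neighbours belong to it, including rules that weight the neighbours by their distances or positions.

### 3.3 The threshold for votes

Fix $0<\eta<\phi\le1$. Let the labels be independent of the positions, equal to $1$ with probability $\eta$ and to $0$ otherwise. Let $A_\phi$ be the set of lists with at least $\phi k$ ones. The case $\phi=1/2$ overturns a majority vote with odd $k$, and $\phi=1$ asks for unanimity. With the convention $0\ln0=0$, put
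$$I=\phi\ln\frac\phi\eta+(1-\phi)\ln\frac{1-\phi}{1-\eta}.$$

**Theorem 2.** *Fix $\beta>0$ and $\gamma\ge1$. Let $D\to\infty$ through the integers, with $d=\lfloor D^\gamma\rfloor$ and $kI=(\beta+o(1))D\ln D$. Put*
$$\alpha^*=\min\Big(2\beta-\frac12,\ \beta-1+\frac\gamma2\Big).$$

*(a) Suppose that $\alpha^*<0$, and fix $\alpha>\alpha^*$ and $\Lambda$. For all $(D,\Lambda)$-regular data, $\delta^*(A_\phi)\le D^\alpha$ with probability tending to $1$.*

*(b) Fix $\alpha\le0$ with $\alpha<\alpha^*$. For any $n\ge4^Dk$ there are $(D,2)$-regular data for which $\delta^*(A_\phi)\ge D^\alpha$ with probability tending to $1$. If $\gamma=1$, one may take the uniform distribution on a ball centred at $x$.*

*Proof of (a).* Stirling's formula gives $p(A_\phi)=e^{-kI+O(\ln k)}$, so $t=D^{(1+\varepsilon)\beta+o(1)}$. Theorem 1, with $\min(\eta,1-\eta)$ as the lower bound in (1), applies with $\delta\le D^{\alpha^*+2\varepsilon\beta+o(1)}$. Again $\varepsilon$ is arbitrarily small. ∎

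Part (b) is proved in Section 4.

*Remark 4.* We have $\alpha^*<0$ exactly when $\beta<\max(1/4,\,1-\gamma/2)$. Below this value the vote has vanishing cost on all regular data. Above it, some regular data require a perturbation as long as $r$. The threshold for uniform data is $kI=\frac12D\ln D$. Taking $\gamma\ge3/2$, $\phi=1$ and $\eta=1/2$ shows that the constant $1/4$ in Corollary 1 cannot be increased.

## 4 The most robust data

### 4.1 The construction

The idea is to surround a flat core with a shell of high representational dimension. The core offers few distinct neighbourhoods, and a small perturbation cannot approach many shell points at once.

Since $\alpha^*>-1/2$, we may increase $\alpha$ and assume that $-1/2<\alpha\le0$. Put $\delta=D^\alpha$. The condition $\alpha<\alpha^*$ reads
$$\beta>\beta_0:=\max\Big(\frac14+\frac\alpha2,\ 1+\alpha-\frac\gamma2\Big).$$

- If $\gamma>1$, then $\beta_0<1/2$. Choose $b$ with $\beta_0<b<\min(\beta,1/2)$, and put $\ell=D^{2b}$ and $R=e^{\ell/D}$.
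- If $\gamma=1$, put $b=1/2+\alpha$ and $R=4$.

In both cases $0<b<\beta$. Put $\sigma=D^{b-1/2}\le1$.

Take $x=0$, $r=1$ and a $D$-dimensional subspace $V$ of $\mathbb R^d$. The norm of a data point has distribution function $ks^D/n$ on $[0,(n/k)^{1/D}]$. If the norm is at most $R$, the direction is uniform in $V$, and the point belongs to the *core*. Otherwise the direction is uniform in $\mathbb R^d$, and the point belongs to the *shell*. For $\gamma=1$ this is the uniform distribution on a ball.

Condition (R1) is immediate. Let $\lambda_V$ be Lebesgue measure on $V$, normalized so that the unit ball has mass $1$. The measure $n\mu$ is at most $k\lambda_V$ plus the average of the rotations of $k\lambda_V$. It therefore gives any ball of radius $s$ mass at most $2ks^D\le k(2s)^D$. This is (R2).

**Lemma 4.** *With probability tending to $1$, every $y$ with $\|y\|\le\delta$ has fewer than $D$ shell points among its $k$ nearest neighbours.*

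For $v\in V$ and $\kappa\in[0,1]$, put
$$f_{v,\kappa}(z)=\langle v,z\rangle-\kappa\|z\|^2/2.$$
Call $(v,\kappa)$ *admissible* if $\kappa=1$ and $\|v\|\le2\sigma$, or if $\gamma>1$ and $\sigma/2\le\|v\|\le2\sigma$. Let $N_{v,\kappa}(\tau)$ count the core points with $f_{v,\kappa}\ge\tau$, and let $M_{v,\kappa}(\tau)$ be its expectation.

**Lemma 5.** *For large $D$, every admissible pair, every $\tau$ and every $0<\Delta\le1/D$,*
$$M_{v,\kappa}(\tau-\Delta)\le e^{70D\Delta}M_{v,\kappa}(\tau)+1.$$

### 4.2 Proof of Theorem 2(b)

Put $\Delta=1/(D\ln D)$ and $u=D^{-1/2}(\ln D)^{-2}$. For an admissible pair and a level $\tau$, let $N_1$ count the core points of label $1$ with $f_{v,\kappa}\ge\tau-2\Delta$. Let $N_0$ count those of label $0$ with $f_{v,\kappa}\ge\tau+2\Delta$. Call $(v,\kappa,\tau)$ *biased* if
$$N_1\ge\phi k-D\qquad\text{and}\qquad N_0\le(1-\phi)k.$$

*Step 1: a fixed triple is rarely biased.* Given $I'<I$, choose constants $s_0,s_1>0$ with
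$$\eta(e^{s_1}-1)<(1-\eta)(1-e^{-s_0}),\qquad s_1\phi-s_0(1-\phi)\ge I'.$$
For this, take $s_1$ slightly below $\ln(\phi/\eta)$. Take $s_0=\ln\frac{1-\eta}{1-\phi}$ if $\phi<1$, and $s_0$ large if $\phi=1$.

Write $M_\pm=M_{v,\kappa}(\tau\mp2\Delta)$. Lemma 5 gives $M_+\le(1+o(1))M_-+1$. Since the data points are independent,
$$\mathbb E\,e^{s_1N_1-s_0N_0}\le\exp\big(\eta(e^{s_1}-1)M_+-(1-\eta)(1-e^{-s_0})M_-\big)=O(1).$$
By Markov's inequality, the triple is biased with probability at most $e^{-kI'+O(D)}$. As $I'<I$ is arbitrary, this probability is at most $D^{-(\beta-o(1))D}$, uniformly over triples.

Let $X$ be the set of $v\in V$ for which some triple $(v,\kappa,\tau)$ is biased, with $\kappa$ and $\tau$ multiples of $D^{-2}$ and $|\tau|\le13$. There are $O(D^4)$ such pairs $(\kappa,\tau)$, so
$$\mathbb E\,\lambda_V(X)\le(2\sigma)^DD^{-(\beta-o(1))D}.\tag{3}$$

*Step 2: uniform counts.* The sets $\{f_{v,\kappa}\ge\tau\}$ in $V$ form a class of VC dimension at most $D+2$. With probability tending to $1$, the number of core points is within a factor $2$ of its mean $kR^D=e^{O(D)}$. Condition on this number.

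For $m$ independent points and a class of VC dimension $D'$, the relative Vapnik–Chervonenkis inequalities [15, Theorem 5.1] give the following with probability $1-O(1/m)$: every count is at most twice its mean plus $O(D'\ln m)$, and every mean is at most twice its count plus $O(D'\ln m)$. Thus, with probability tending to $1$, for all $v,\kappa,\tau$,
$$N_{v,\kappa}(\tau)\le4M_{v,\kappa}(\tau)+O(D^2),\qquad M_{v,\kappa}(\tau)\le4N_{v,\kappa}(\tau)+O(D^2).\tag{4}$$

*Step 3: one successful attack makes $X$ large.* Assume (4) and the conclusion of Lemma 4. Suppose that some $y$ with $\|y\|\le\delta$ achieves $A_\phi$. Its core neighbours form a set $Q$ of at most $k$ points, with at least $\phi k-D>0$ ones and at most $(1-\phi)k$ zeros.

Let $y'$ be the projection of $y$ on $V$. Put $\kappa=\min(1,\sigma/\|y'\|)$ and $v=\kappa y'$. Either $\kappa=1$ and $\|v\|\le\sigma$, or $\gamma>1$ and $\|v\|=\sigma$. The set $Q$ consists exactly of the core points with $f_{v,\kappa}\ge\tau$, where $\tau=\min_Qf_{v,\kappa}\in[-12,12]$.

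By (4), $M_{v,\kappa}(\tau)=O(D^2)$. Iterating Lemma 5 and using (4) again gives
$$N_{v,\kappa}(\tau-j\Delta)=O(2^jD^2)\qquad(j\ge1).$$

Let $\xi$ be uniform in the ball of radius $u$ in $V$. For a core point $z$ we have $\|z\|\le4$, so the usual bound for spherical caps gives
$$\Pr\big(|\langle\xi,z\rangle|\ge j\Delta\big)\le2e^{-Dj^2\Delta^2/(32u^2)}=2e^{-j^2\ln^2D/32}.$$
Take a union bound over $Q$ and over the layers $\tau-j\Delta\le f_{v,\kappa}<\tau-(j-1)\Delta$. With probability $1-o(1)$ over $\xi$, we get $f_{v+\xi,\kappa}\ge\tau-\Delta$ on $Q$, and $f_{v+\xi,\kappa}<\tau+\Delta$ at all other core points.

Round $\kappa$ and $\tau$ to the nearest multiples of $D^{-2}$. This changes $f-\tau$ by at most $9D^{-2}\le\Delta$. The resulting pair is admissible, since $u\le\sigma/2$ and $\kappa=1$ is not changed by rounding. The resulting triple is biased. Hence $\lambda_V(X)\ge u^D/2$.

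By (3) and Markov's inequality, this last event has probability at most
$$2(2\sigma/u)^DD^{-(\beta-o(1))D}=D^{(b-\beta+o(1))D}\longrightarrow0.\qquad∎$$

## 5 Conclusion

On regular data with noisy labels, a vanishing relative perturbation controls the labels of a number of neighbours of order $D\ln D$. This order is set by the intrinsic dimension. For votes, the representational dimension only moves the worst-case constant between $1/2$ and $1/4$.

Two questions remain. Theorem 1 proves that the perturbation exists, but gives no efficient way to find it. Also, for $\gamma>1$ the construction of Section 4 is adapted to one reference point and one database size. We do not know whether the constant is $1/2$ at typical reference points and typical database sizes.

## References

1. D. Barbe. Intrinsic dimensionality and the compromisability of data indexing and analysis. Internship report, National Institute of Informatics, 2016.
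2. L. Amsaleg et al. The vulnerability of learning to adversarial perturbation increases with intrinsic dimensionality. Technical Report NII-2016-005E, 2016; *IEEE WIFS*, 2017.
3. L. Amsaleg et al. High intrinsic dimensionality facilitates adversarial attack: theoretical evidence. *IEEE Trans. Inf. Forensics Secur.* 16, 2021.
4. T. Furon. An alternative proof of the vulnerability of retrieval in high intrinsic dimensionality neighborhood. arXiv:2010.00990.
5. M. E. Houle. Dimensionality, discriminability, density and distance distributions. *ICDMW*, 2013.
6. Y. Wang, S. Jha, K. Chaudhuri. Analyzing the robustness of nearest neighbors to adversarial examples. *ICML*, 2018.
7. Y.-Y. Yang, C. Rashtchian, Y. Wang, K. Chaudhuri. Robustness for non-parametric classification: a generic attack and defense. *AISTATS*, 2020.
8. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
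9. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
10. R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194, 2021.
11. K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194, 2021.
12. E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347.
13. C. McDiarmid. General percolation and random graphs. *Adv. Appl. Probab.* 13, 1981.
14. S. Spiro. A smoother notion of spread hypergraphs. *Combin. Probab. Comput.* 32, 2023.
15. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.
16. J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11, 1962.

## A Remaining proofs

### Lemma 1

*Proof.* Let $m$ be the restriction of $n\mu$ to $B(0,4)$. Its total mass is at most $k4^{\Lambda D}$.

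*(S1).* Let $H$ be an affine subspace of dimension at most $J$, and let $0<s\le1$. The projection of $B(0,4)$ on $H$ is covered by $(9/s)^J$ balls of radius $s$. The concentric balls of radius $2s$ cover the points of $B(0,4)$ within distance $s$ of $H$. With $\chi=\varepsilon D/6$, condition (R2) gives
$$m\{z:\operatorname{dist}(z,H)\le s\}\le(9/s)^J\,k(2\Lambda s)^D\le k(18\Lambda)^Ds^{2\chi}.$$
Integrating the tail and using $k\le D^2\le e^D$, we get
$$\int\operatorname{dist}(z,H)^{-\chi}\,dm(z)\le k4^{\Lambda D}+k(18\Lambda)^D\le K^D,$$
where $K\ge1$ depends only on $\Lambda$.

The volume in (S1) is the product of the distances from each $z_i$ to the affine hull of its predecessors. Integrating one point at a time, the expected sum of $\mathrm{vol}^{-\chi}$ over all ordered $(j+1)$-tuples is at most $K^{D(j+1)}\le K^{2Dj}$. So some tuple has volume below $\rho^j$ with probability at most $(K^2\rho^{\varepsilon/6})^{Dj}$. Choose $\rho$ with $K^2\rho^{\varepsilon/6}=\varepsilon/16$. The sum over $j\ge1$ is then at most $\varepsilon/8$.

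*(S2)–(S4).* Height $u$ corresponds to the radius $(1+2u/D)^{1/2}$. We use $\ln(1+2v)\le2v$, and $\ln(1+2v)\ge v$ for $v\in[0,1]$. Condition (R1) gives
$$m\{h\le u\}\le ke^{u/\Lambda}\quad(u\le0),\qquad m\{h\le u\}\le ke^{\Lambda u}\quad(u\ge0),$$
$$m\{h\le u\}\ge ke^{u/(2\Lambda)}\quad(0\le u\le D).$$

Thus (S2) fails with probability at most $ke^{-\theta/\Lambda}$. The sum in (S3) has expectation
$$\int_0^\infty2\Lambda e^{-2\Lambda u}\,m\{h\le u\}\,du\le2k,$$
so (S3) fails with probability at most $2ke^{-\theta}$.

Finally, $u_0\le D$, so the count in (S4) is binomial with mean at least $ke^{u_0/(2\Lambda)}$. For large $C_0$ this mean is at least $2kM$. By Chebyshev's inequality, (S4) fails with probability at most $4e^{-u_0/(2\Lambda)}$. Each of these three probabilities is at most $\varepsilon/8$ when $C_0$ is large. ∎

### Lemma 2

*Proof.* Let $G$ be standard Gaussian in $\mathbb R^d$, and give each $z\in P$ the score
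$$g_z=\theta\langle G,z\rangle-h(z).$$
For $y=\theta G/D$, this score equals $-\frac D2\|y-z\|^2$ plus a term independent of $z$. Almost surely there are no ties. Let $S$ list the $k$ points of largest score in decreasing order of score, and let $\tau$ be the $k$-th largest score. Each $g_z$, and therefore $\tau$, is a $4\theta$-Lipschitz function of $G$. Throughout, $C_0$ is taken large enough for the numerical estimates.

*Step 1: no point is likely to be a neighbour.* Using (S4), form $k$ disjoint groups of $M$ points of height at most $u_0$. By (S1), these points are at mutual distances at least $\rho$. Sudakov's inequality shows that in each group
$$\mathbb E\max_z\theta\langle G,z\rangle\ge c_S\rho\,\theta\sqrt{u_0/(4\Lambda)}=3u_0.$$
By concentration, this maximum is below $2u_0$ with probability at most $e^{-c_1^2\theta^2/32}$. If that happens in no group, then $\tau\ge u_0$.

By (S2), $h(z)\ge-\theta\ge-u_0/2$, so $\Pr(g_z\ge u_0)\le e^{-c_1^2\theta^2/128}$. Put $c_3=c_1/16$. Since $(k+1)e^{-c_1^2\theta^2/128}\le e^{-c_3^2\theta^2}$, we obtain
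$$\Pr(\tau<u_0)\le\tfrac1{10},\qquad\Pr(z\in S)\le e^{-c_3^2\theta^2}\quad(z\in P).\tag{5}$$

*Step 2: the top $k$ scores are close together.* Write $\Pr(z\in S)=\Phi(-b_z)$, ignoring points for which this probability is zero. Since $\Phi(-s)\ge e^{-s^2}$ for $s\ge3$, (5) gives $b_z\ge c_3\theta$.

The function $g_z-\tau$ is $8\theta$-Lipschitz. So the $w/(8\theta)$-neighbourhood of $\{g_z\ge\tau+w\}$ lies in $\{g_z\ge\tau\}$. Gaussian isoperimetry gives
$$\Pr(g_z\ge\tau+w)\le\Phi\Big(-b_z-\frac w{8\theta}\Big)\le e^{-b_zw/(8\theta)}\Phi(-b_z)\le e^{-c_3w/8}\Pr(z\in S).$$
Now $\sum_z\Pr(z\in S)=k$. Taking $w=(8/c_3)\ln(10k)$, we conclude that
$$\Pr\big(\max_zg_z\ge\tau+w\big)\le\tfrac1{10}.\tag{6}$$

*Step 3: a short perturbation gives the same list.* Put $u_1=128\Lambda\theta^2$. If $h(z)>u_1$, then
$$\Pr(g_z\ge0)\le e^{-h(z)^2/(32\theta^2)}\le e^{-2\Lambda u_1}e^{-2\Lambda h(z)}.$$
By (S3), some such point has a nonnegative score with probability at most $e^{\theta-2\Lambda u_1}\le1/10$. Again by (S3), at most $N=e^{\theta+2\Lambda u_1}$ points have height at most $u_1$. They form at most $N^k$ ordered lists.

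The *cell* of a list is the set of values of $G$ that produce it without ties. It is an open convex set. Among these lists, the cells of Gaussian measure below $N^{-k}/10$ have total measure at most $1/10$. Also $\Pr(\|G\|^2>10d)\le1/10$.

Together with (5) and (6), these bounds give an event $\mathcal E$ of probability at least $1/2$ on which:

- the scores of the points of $S$ differ by at most $w$;
- the cell of $S$ has measure at least $N^{-k}/10$;
- $\|G\|\le\sqrt{10d}$.

Let $\nu$ be the law of $S$ given $\mathcal E$.

A convex set at distance $s>0$ from the origin lies in a half-space of measure at most $e^{-s^2/2}$. So on $\mathcal E$ the cell of $S$ contains a point of norm at most
$$1+\sqrt{2\ln(10N^k)}=O(\theta\sqrt k).$$
It also contains $G$. Multiplying the shorter of these two vectors by $\theta/D$ proves assertion 1.

*Step 4: spread.* Let $T=\{z_0,\dots,z_{i-1}\}$ with $1\le i\le J$. On $\mathcal E\cap\{T\subseteq S\}$, the Gaussian vector $(g_{z_j}-g_{z_0})_{1\le j<i}$ lies in $[-w,w]^{i-1}$. By (S1), its density is at most $(\sqrt{2\pi}\,\theta\rho)^{-(i-1)}$. Put $q_0=w/(\rho\theta)$, so that $q_0\ge1/\theta$. Using (5) as well,
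$$\nu(T\subseteq S)\le2\min\big(q_0^{\,i-1},\ e^{-c_3^2\theta^2}\big).$$
If $2^i\ge2\theta$, then $2q_0^{\,i-1}\le(2q_0)^i$. Otherwise,
$$(2q_0)^i\ge\theta^{-\log_2(2\theta)}\ge2e^{-c_3^2\theta^2}.$$
In both cases $\nu(T\subseteq S)\le(2q_0)^i$. Since $2q_0=O(\ln(3k)/\theta)$, assertion 2 follows. ∎

### Lemma 3

*Proof.* Put $\lambda=J/(2(J+k))\le1/2$.

*Step 1: an auxiliary labelling.* Give each $z\in P$ an independent primary label $\omega_z$. It equals $a\in\mathcal L$ with probability $(1-\lambda)\eta_a$, and is blank otherwise. Independently, let $W$ contain each pair of $P\times\mathcal L$ with probability $\lambda\eta$. Say that $z$ *carries* $a$ if $\omega_z=a$ or $(z,a)\in W$. *Success* means that there are a list $(z_i)$ in the support of $\nu$ and a list $(a_i)\in A$ such that each $z_i$ carries $a_i$.

Replace the auxiliary labels by the true label, one point $z$ at a time. Condition on the labels of all other points. A list uses $z$ at most once. So success is either certain, or equivalent to $z$ carrying a label from some set $\Gamma\subseteq\mathcal L$. This has probability at most $\sum_{a\in\Gamma}\eta_a$ for the auxiliary labels, and at least that for the true label. No replacement lowers the probability of success. It therefore suffices to treat the auxiliary labelling.

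*Step 2: planting.* For a fixed list $S$, the primary label list $\omega_S$ lies in $A$ with probability
$$p'=(1-\lambda)^kp\ge e^{-2\lambda k}p\ge e^{-J}p.$$
Draw $S\sim\nu$ independently of $\omega$. Obtain $\omega^*$ from $\omega$ by redrawing the labels on $S$, conditioned to lie in $A$. For a labelling $o$, put $Z(o)=\nu\{S':o_{S'}\in A\}$. Averaging over $S$ gives
$$\Pr(\omega^*=o)=\Pr(\omega=o)\,Z(o)/p'.$$
Put $\zeta=\binom kJq^J$, which is zero if $k<J$. By (2), for small $c_4$,
$$\Pr\big(Z(\omega^*)\le\zeta\big)\le\frac\zeta{p'}\le\frac{(e^2kq/J)^J}p\le(e^2c_4)^J\le\frac\varepsilon8.$$
By Markov's inequality, with probability at least $1-\varepsilon/4$ over $\omega$, the event $\{Z(\omega^*)>\zeta\}$ has conditional probability at least $1/2$. Fix such an $\omega$, and condition on this event.

For every $S$, a union bound over its $J$-element subsets gives $\nu\{S':|S'\cap S|\ge J\}\le\zeta$. Since $Z(\omega^*)>\zeta$, we can choose $S'$ in the support of $\nu$ with $\omega^*_{S'}\in A$ and $|S\cap S'|<J$. Put
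$$U=\{(z,\omega^*_z):z\in S\cap S'\}.$$
The labellings $\omega$ and $\omega^*$ agree outside $S$. So if $W$ contains any possible value of $U$, the auxiliary labelling succeeds.

*Step 3: completing the list.* A nonempty set $U_0$ can lie in $U$ only if it involves $|U_0|<J$ distinct points, all belonging to $S$. The list $S$ is independent of $\omega$, and we conditioned on an event of probability at least $1/2$. Therefore
$$\Pr(U_0\subseteq U)\le2q^{|U_0|}\le(2q)^{|U_0|}.$$
By the spread lemma, a random set of density $2C_Sq\ln(3k)$ contains a possible value of $U$ with probability at least $0.9$. By (2), $q\ln(3k)\le2c_4\lambda$. So for small $c_4$, the set $W$ can be coupled to contain $\lceil\log_{10}(4/\varepsilon)\rceil$ independent sets of that density. It then contains a possible value of $U$ with probability at least $1-\varepsilon/4$. The total failure probability is at most $\varepsilon/2$. ∎

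### Lemma 4

*Proof.* Suppose first that $\gamma=1$. With probability tending to $1$, at least $k$ points lie in $B(0,2)$. They are closer to $y$ than any shell point.

Now let $\gamma>1$. The expected number of points with $\|z\|^2\le1+\ell/D$ is at least $ke^{\ell/4}$, and all of them belong to the core. With probability tending to $1$, we can form $k$ disjoint groups of $D^2$ such points, using only their norms.

By Wendel's theorem [16], the convex hull of $m$ independent, symmetrically distributed points in general position in $\mathbb R^D$ misses the origin with probability $2^{1-m}\sum_{i<D}\binom{m-1}i$. For $m=D^2$ this is $o(1/k)$. So, with probability tending to $1$, every group has the origin in its convex hull.

For every $y$, each group then contains a point with $\langle y,z\rangle\ge0$. Consequently, each of the $k$ nearest neighbours of $y$ satisfies
$$\langle y,z\rangle-\frac{\|z\|^2}2\ge-\frac12-\frac\ell{2D}.$$
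Write a shell point as $z=e^{j/D}\hat z$, with $j>\ell$ and $\|\hat z\|=1$. If it is a neighbour of $y$, then
$$\langle y,\hat z\rangle\ge\sinh(j/D)-\frac\ell{2D}\ge\frac j{2D}.$$
If $\|y\|\le\delta$, any $D$ shell neighbours of $y$ therefore satisfy
$$\Big\|\sum_{i=1}^D\hat z_i\Big\|\ge\frac H{2D\delta},\qquad\text{where }H=\sum_ij_i\ge D\ell.\tag{7}$$

A uniform unit vector in $\mathbb R^d$ satisfies $\mathbb Ee^{\langle v,\hat z\rangle}\le e^{\|v\|^2/(2d)}$. Let $Y$ be the sum of $D$ independent such vectors. Averaging over $v=\sqrt{d/(2D)}\,G$ gives
$$\mathbb E\,e^{d\|Y\|^2/(4D)}\le\mathbb E\,e^{\|G\|^2/4}=2^{d/2}.$$
Hence $\Pr(\|Y\|\ge s)\le e^{-ds^2/(8D)}$ whenever $s^2\ge4D$.

The choice $b>\beta_0$ ensures that both $\ell/(\delta\sqrt D)$ and $d\ell/(D^2\delta^2)$ tend to infinity. By the first fact, this tail bound applies to (7). By the second, given the $j_i$, the probability of (7) is at most
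$$\exp\Big(-\frac{dH^2}{32D^3\delta^2}\Big)\le e^{-2H}.$$
The intensity of the values $j$ is at most $ke^j\,dj$. So the expected number of $D$-tuples of shell points satisfying (7) is at most
$$\Big(k\int_\ell^\infty e^{-j}\,dj\Big)^D=(ke^{-\ell})^D\longrightarrow0.\qquad∎$$

### Lemma 5

*Proof.* On the core, $n\mu$ equals $k\lambda_V$.

*Case $\kappa=1$.* The set $\{f_{v,1}\ge\tau-\Delta\}$ is a ball centred at $v$, of some radius $s$, or is empty. If it is empty or $s\le1/2$, its mass is at most $k2^{-D}\le1$.

Otherwise, consider the homothety with centre $v$ and ratio $(1-2\Delta/s^2)^{1/2}\ge e^{-8\Delta}$. It maps this ball onto $\{f_{v,1}\ge\tau\}$. It also maps the core into itself, because the core is convex and contains $v$. Hence $M_{v,1}(\tau)\ge e^{-8D\Delta}M_{v,1}(\tau-\Delta)$.

*Case $\gamma>1$ and $\sigma/2\le\|v\|\le2\sigma$.* Here $\ell=D\sigma^2$, $\sigma\to0$ and $R\le2$. Put $\hat v=v/\|v\|$. Discard the part of the core where $\|z\|\le1/2$ or $|\langle z,\hat v\rangle|>4\sigma$. Its mass is at most
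$$k2^{-D}+ke^\ell\cdot2e^{-2D\sigma^2}\le1.$$
On the remainder, define
$$\psi(z)=(1-66\Delta)\Big(z+\frac{2\Delta}{\|v\|}\hat v\Big).$$
Since $\Delta/\sigma^2\le1/\ell\to0$,
$$\Big\|z+\frac{2\Delta}{\|v\|}\hat v\Big\|^2\le\|z\|^2+32\Delta+\frac{16\Delta^2}{\sigma^2}\le\|z\|^2(1+132\Delta).$$
It follows that $\|\psi(z)\|\le\|z\|$. Moreover,
$$\langle v,\psi(z)\rangle\ge\langle v,z\rangle+2\Delta-66\Delta(8\sigma^2+2\Delta)\ge\langle v,z\rangle+\Delta.$$
Thus $\psi$ maps the remainder into the core and increases $f_{v,\kappa}$ by at least $\Delta$. It is injective, with Jacobian $(1-66\Delta)^D\ge e^{-70D\Delta}$. Therefore
$$M_{v,\kappa}(\tau)\ge e^{-70D\Delta}\big(M_{v,\kappa}(\tau-\Delta)-1\big).\qquad∎$$
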